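# Sharp Bounds on the Station-keeping Radius of Spacecraft with Stuck Thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spacecraft with stuck thrusters may be unable to cancel its net force. The fault-tolerant controller of Stöckner et al. then spins it on a circle of radius at least $d/(m\Omega^2)$, where $d$ is the smallest torque-free force, $m$ the mass and $\Omega$ the permitted angular rate. This article studies how far any controller can reduce this radius around a fixed setpoint. For every inertia and every compact convex input set with a torque-free input in its interior, the optimal radius lies, as $\Omega\to0$, within a factor two of $\Delta/(m\Omega^2)$. Here $\Delta$ is the least value of $\|f\|+\|g\|-\|f-g\|$ over pairs of torque-free forces. The factor is sharp on both sides, and $d/\Delta$ can be arbitrarily large. For axisymmetric spacecraft with an axial residual force and independent disc-shaped limits on lateral force and torque, we find the optimum exactly at every $\Omega$. It is attained by coning and is always smaller than the radius of the spinning orbit.

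## I. Introduction

A thruster that sticks open can leave a spacecraft with no input of zero net force. Such a vehicle cannot stay at rest. Whether it can be serviced depends on how small a region it can be held in, and on how fast it must rotate to stay there.

Recovery from thruster failures by Model Predictive Control (MPC) was studied in [2]. Damaged multicopters can be confined by a steady rotation, known as relaxed hover [3]. Stöckner, Roque, Charitidou and Dimarogonas [1] brought this idea to spacecraft. They let the residual force $f$ act as the centripetal force of a small orbit and stabilize its center by MPC. The guaranteed error is the orbit radius $\|f\|/(m\omega^2)$ plus a discretization term, so for a given force a smaller error requires a faster spin.

Recent work treats motion planning under thruster loss [4], fault-tolerant thruster layouts [5], and practical tracking with a gimbaled thrust that is bounded below, without a rate limit [6]. We know of no earlier work that bounds the error of the system in [1] from below over all inputs, or that decides whether its circular orbit is optimal.

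Here we fix a rate limit $\Omega$ and minimize the asymptotic distance to a setpoint over all measurable inputs. There are three main results.

1. If some torque-free input is interior to the input set, a single geometric quantity determines the optimum as $\Omega\to0$, up to the sharp constants $1/2$ and $2$ (Theorem 1). Rocking between two nearly opposite forces can beat the orbit of [1] by an unbounded factor.
2. If force and torque are limited independently and the shortest force is orthogonal to a principal axis, we obtain the order of the optimum at every rate (Theorem 2).
3. If the residual force is along a principal axis, we prove an explicit lower bound at every rate. It is exact for axisymmetric spacecraft with independent disc-shaped lateral limits (Theorem 3). It also shows that, for such residual forces, the gain over [1] as $\Omega\to\infty$ is at most $2/\sqrt3$, which is sharp.

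Several tools are classical. Oscillatory inputs are standard for underactuated systems [7]. Coning is a regular precession; see [8] for the forced case. Our averaging argument is the integration by parts behind inequalities of Landau–Kolmogorov type [9], and Lemma 5 uses the mean width of a zonoid [10].

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B(r)$ the closed ball of radius $r$ about $0$, and $[f,g]$ a segment. The standard basis is $e_1,e_2,e_3$. We write $x_\perp=(x_1,x_2)$ and $x^\times y=x\times y$. The average $\langle g\rangle$ is the limit of $T^{-1}\int_0^Tg\,dt$ along a sequence $T\to\infty$ for which the finitely many averages in use converge.

## II. Background

We use the model of [1], written with the body-to-global rotation $R\in SO(3)$:

$$m\ddot p=Rf,\qquad \dot R=R\omega^\times,\qquad J\dot\omega=-\omega\times J\omega+\tau. \tag{1}$$

The entries of $J=\mathrm{diag}(j_1,j_2,j_3)$ are positive and satisfy the triangle inequalities, as for any rigid body. A measurable input $u=(f,\tau)$ is *admissible* if it takes values in a compact convex set $\mathcal U\subset\mathbb R^6$. In [1], $\mathcal U$ is the polytope of inputs that remain after the failures. The sets of forces and of torque-free forces are

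$$\mathcal F=\{f\mid (f,\tau)\in\mathcal U\text{ for some }\tau\},\qquad \mathcal F_0=\{f\mid (f,0)\in\mathcal U\}.$$

**Assumption 1.** There is an $f^0$ with $(f^0,0)\in\mathrm{Int}(\mathcal U)$.

This is [1, Asm. 1] without the requirement that $f^0$ lie along a principal axis.

For a nonempty compact convex set $K\subset\mathbb R^3$, let $d(K)=\min_{f\in K}\|f\|$ and

$$\Delta(f,g)=\|f\|+\|g\|-\|f-g\|,\qquad \Delta(K)=\min_{f,g\in K}\Delta(f,g). \tag{2}$$

Thus $\Delta(f,g)$ is twice the Gromov product of $f$ and $g$. We have $0\le\Delta(K)\le2d(K)$, and $\Delta(K)=0$ exactly when $0\in K$. If $K$ contains both vectors $de_3\pm Le_1$, then $\Delta(K)\le d^2/L$, which is much smaller than $d$ when $L\gg d$.

Every orbit of [1] with rate at most $\Omega$ has radius at least

$$r_{\rm spin}(\Omega)=\frac{d(\mathcal F_0)}{m\Omega^2}. \tag{3}$$

We compare this with the best that any controller can do.

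**Problem 1.** Given $\Omega>0$, determine

$$r^*(\Omega)=\inf\ \limsup_{t\to\infty}\|p(t)\|,$$

where the infimum is over all initial states and admissible inputs for which $\limsup_{t\to\infty}\|\omega(t)\|\le\Omega$.

A lower bound on $r^*$ applies to every control law, including sampled and predictive ones.

## III. Control Design

Section III-A shows that any strictly feasible bounded motion can replace the circle of [1]. Sections III-B and III-C construct two families of bounded motions. All proofs are in the Appendix.

### A. Orbit tracking

An *orbit* of radius $r$ and rate $\Omega$ is a solution $(p^\circ,R^\circ,\omega^\circ,u^\circ)$ of (1) with $\|p^\circ\|\le r$ and $\|\omega^\circ\|\le\Omega$ for all $t\ge0$. It has *margin* $\eta>0$ if $u^\circ(t)+\mathcal B(\eta)\subset\mathcal U$ for all $t$.

As in [1], we steer the orbit center $p-p^\circ$ to a reference $\chi$. Define the errors

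$$c=p-p^\circ-\chi,\qquad E=RR^{\circ T},\qquad \xi=R^\circ(\omega-\omega^\circ),\qquad q^\times=E-E^T.$$

With $\mathrm{sat}(x)=x/\sqrt{1+\|x\|^2}$, we use a standard tracking law (cf. [11]):

$$\begin{aligned}
f&=R^T\Big[R^\circ f^\circ+m\ddot\chi-\tfrac{\eta}{8}\big(\mathrm{sat}(c)+\mathrm{sat}(\dot c)\big)\Big],\\
\tau&=\omega\times J\omega+J\big[\dot\omega^\circ-\omega^\circ\times\omega-R^{\circ T}(\xi+q)\big].
\end{aligned}\tag{4}$$

**Lemma 1.** *Let Asm. 1 hold. Consider an orbit of radius $r$, rate $\Omega$ and margin $\eta$, and a $C^2$ reference with $m\|\ddot\chi\|\le\eta/2$. From every initial state, a finite attitude maneuver followed by (4) gives an admissible input with $\limsup\|p-\chi\|\le r$ and $\limsup\|\omega\|\le\Omega$.*

### B. Rocking orbits

Suppose that two nearly opposite forces $f,g$ are available. Starting from rest, the spacecraft accelerates with $f$ and brakes with $g$. Meanwhile it turns just enough for the two impulses to cancel. It then retraces its path.

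**Lemma 2.** *Let $f,g\in\mathbb R^3$, $h=d([f,g])$, $\varepsilon\in(0,1]$ and $\Omega>0$. There is a periodic orbit of rate $\Omega$, rotating about a fixed axis, whose force stays in $[f,g]$ and for which*

$$\|\tau\|\le\frac{2\|J\|\Omega^2}{\varepsilon},\qquad \|p\|\le\frac{2\Delta(f,g)+4\varepsilon h}{m\Omega^2}.$$

### C. Coning orbits

In the second family, the axis $Re_3$ moves on a small circle of the unit sphere. The force can then rotate faster than the body does. For $w>0$ and $k,s\ge0$, set $\sigma=kw-s$ and

$$b(t)=(\cos\sigma t,\ \sin\sigma t,\ 0),\qquad \omega=wb+se_3,\qquad f=d\,(e_3-kb). \tag{5}$$

**Lemma 3.** *For $d>0$, (5) and $\tau=J\dot\omega+\omega\times J\omega$ define an orbit of rate $\sqrt{w^2+s^2}$ and radius $d/(mw^2\sqrt{1+k^2})$. If $j_1=j_2$, then $\tau=(j_1kw^2-j_3ws)\,e_3\times b$.*

The choice $k=s=0$ is the orbit of [1].

## IV. Theoretical Analysis

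We derive inequalities for all bounded motions in Sec. IV-A. We apply them to general spacecraft in Sec. IV-B and to residual forces along a principal axis in Sec. IV-C.

### A. Averaging inequalities

**Lemma 4.** *Let the first two equations of (1) hold on $[0,\infty)$ with $f,\omega$ bounded and $\|p\|\le\rho$. Let $n$ be a unit vector and $N=Rn$. Then*

$$\langle n^Tf\rangle^2\le m\rho\,\langle\|f\|\rangle\,\langle\|\omega\times n\|^2\rangle. \tag{6}$$

*If $\omega$ is Lipschitz, then also*

$$\langle n^Tf\rangle\le m\rho\,\langle\|\ddot N\|\rangle. \tag{7}$$

By (6), a small radius requires the mean force to be short compared with the mean length of the force. The next lemma shows that pairs of forces already determine how short it can be.

**Lemma 5.** *Every random vector $X$ with values in a compact convex set $K\subset\mathbb R^3$ satisfies $\Delta(K)\,\mathbb E\|X\|\le2\|\mathbb EX\|^2$.*

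**Proposition 1.** *Let the first two equations of (1) hold on $[0,\infty)$ with $\|p\|\le\rho$, $\|\omega\|\le\Omega$ and $f$ in a compact convex set $K$. Then $m\Omega^2\rho\ge\Delta(K)/2$.*

### B. General spacecraft

**Theorem 1.** *For every $\Omega>0$, we have $m\Omega^2r^*(\Omega)\ge\Delta(\mathcal F)/2$. If Asm. 1 holds, then*

$$\tfrac12\Delta(\mathcal F_0)\ \le\ \liminf_{\Omega\to0}m\Omega^2r^*(\Omega)\ \le\ \limsup_{\Omega\to0}m\Omega^2r^*(\Omega)\ \le\ 2\Delta(\mathcal F_0), \tag{8}$$

*and the upper bound holds using only orbits with positive margin. Neither constant in (8) can be improved, even for thruster layouts that satisfy [1, Asm. 1].*

At low rates and for $0\notin\mathcal F_0$, the radius (3) can therefore be reduced by the factor $d(\mathcal F_0)/\Delta(\mathcal F_0)$, up to a factor two either way. At higher rates the torque limit matters. The next result covers the whole transition when torque is produced separately, for example by thruster couples.

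**Theorem 2.** *Let $\mathcal U=\mathcal F\times\mathcal T$ with $\mathcal B(\tau_-)\subset\mathcal T\subset\mathcal B(\tau_+)$ and $\tau_->0$. Let the shortest vector of $\mathcal F$ be orthogonal to a principal axis. Set $\alpha_-=\tau_-/\max_i j_i$ and $\alpha_+=\tau_+/\min_i j_i$. Then, for every $\Omega>0$,*

$$\max\left\{\frac{\Delta(\mathcal F)}{2\Omega^2},\ \frac{d(\mathcal F)}{2\Omega^2+\alpha_+}\right\}\le m\,r^*(\Omega)\le\frac{2\Delta(\mathcal F)}{\Omega^2}+\frac{18\,d(\mathcal F)}{2\Omega^2+\alpha_-}.$$

The two sides agree up to a factor that depends only on $\alpha_+/\alpha_-$.

### C. Residual force along a principal axis

**Assumption 2.** There are $d,\ell,\alpha>0$ such that every $(f,\tau)\in\mathcal U$ satisfies $f_3\ge d$, $\|f_\perp\|\le\ell f_3$ and $\|(J^{-1}\tau)_\perp\|\le\alpha$.

Since $\mathcal U$ is compact, only the first inequality is a restriction. Define

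$$\gamma=\max\left\{\frac{j_3+j_2-j_1}{j_2},\ \frac{j_3+j_1-j_2}{j_1}\right\}\in(0,2],$$

$$G(y)=\sqrt{y^2+\Big(\alpha+\gamma\sqrt{y(\Omega^2-y)}\Big)^2},\qquad \Gamma=\max_{0\le y\le\Omega^2}\min\left\{y\sqrt{1+\ell^2},\ G(y)\right\}. \tag{9}$$

**Theorem 3.** *Let Asm. 2 hold. Then $r^*(\Omega)\ge d/(m\Gamma)$ for every $\Omega>0$. Suppose further that $j_1=j_2$ and that $\mathcal U$ contains*

$$\mathcal W=\{(f,\tau)\mid f_3=d,\ \|f_\perp\|\le\ell d,\ \tau_3=0,\ \|\tau_\perp\|\le j_1\alpha\}.$$

*Then, for every $\Omega>0$,*

$$r^*(\Omega)=\frac{d}{m\Gamma}<r_{\rm spin}(\Omega),$$

*and a coning orbit attains $r^*$. If Asm. 1 also holds, coning orbits with positive margin come arbitrarily close to $r^*$.*

For $\Omega^2\le\alpha/\ell$, (9) reduces to $\Gamma=\Omega^2\sqrt{1+\ell^2}$. In the axisymmetric case, the best possible gain over (3) is then exactly $\sqrt{1+\ell^2}$. At high rates little of this gain survives.

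**Corollary 1.** *Under Asm. 2,*

$$\liminf_{\Omega\to\infty}\frac{m\Omega^2r^*(\Omega)}{d}\ \ge\ \begin{cases}1,&\gamma\le\sqrt2,\\ 2\sqrt{\gamma^2-1}/\gamma^2,&\gamma>\sqrt2.\end{cases}$$

*The right side is at least $\sqrt3/2$, with equality for $\gamma=2$. If $j_1=j_2$, $\mathcal W\subset\mathcal U$ and $\ell^2\ge\gamma^2-2$, the limit exists and equals the right side.*

A smaller radius costs thrust. By (6), holding the radius $d/(\lambda m\Omega^2)$ under Asm. 2 requires $\langle\|f\|\rangle\ge\lambda d$. Coning with $s=0$ and $w=\Omega$ meets this bound with equality.

## V. Numerical Results

We evaluate the bounds in closed form for the 3D spacecraft of [1], using its allocation matrix and SI units. It has $m=16.8$, $J=\mathrm{diag}(0.2,0.3,0.25)$ and sixteen thrusters of $1.75$ N.

In the scenario of [1], thrusters 11 and 12 are stuck open. Thrusters 9 and 10 can then just cancel them, so $r^*=0$. We therefore also let thruster 9 stick at $1.75-d$, with $0<d\le1.75$. Then $f_y\ge d$, and [1, Asm. 1] holds. With thruster 10 fully open, every input with $f_y=d$ and

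$$|f_z|+\frac{|\tau_x|}{0.12}\le3.5,\qquad |f_x|+\frac{|\tau_y|}{0.05}+\frac{|\tau_z-0.09d|}{0.12}\le7$$

is admissible. Coning about the $y$-axis with $s=0$ and $w=\Omega$ needs $|f_x|,|f_z|\le kd$ and

$$\tau=\Omega^2(0.2\,kb_z,\ -0.05\,b_xb_z,\ -0.25\,kb_x).$$

For $\Omega\le0.6$, both constraints hold with $k=3.5/(d+5\Omega^2/3)$. The lower bound below is Theorem 3 with $\Gamma\le\Omega^2\sqrt{1+\ell^2}$ and $\ell d=\sqrt{7^2+3.5^2}$.

| $d$ [N] | $\Omega$ [rad/s] | $r_{\rm spin}$ [m] | Coning [m] | Lower bound [m] |
|---|---|---|---|---|
| 1.75 | 0.6 | 0.289 | 0.162 | 0.063 |
| 0.35 | 0.2 | 0.521 | 0.062 | 0.023 |

The gains are about $1.8$ and $8.5$ at unchanged angular rate. This spacecraft has $\gamma=1.4<\sqrt2$. By Corollary 1, the steady spin with force $d$ becomes asymptotically optimal for it as $\Omega\to\infty$.

## VI. Conclusions and Future Work

Under Asm. 1, the accuracy available at low rates is governed by $\Delta(\mathcal F_0)$, which can be far smaller than the residual force. For the axisymmetric spacecraft of Theorem 3, coning is optimal at every rate. The exact value of $r^*$ for a general thruster polytope remains open. It would also be useful to extend the terminal ingredients of [1] to the time-varying orbits used here.

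## VII. Appendix: Proofs

We use four facts throughout.

- **Scaling.** If $(p,R,\omega,f)$ solves the first two equations of (1) with unit mass, then $(p/(m\Omega^2),R,\Omega\omega,f)$, evaluated at $\Omega t$, solves them with mass $m$.
- **Reversal.** System (1) is invariant under $t\mapsto-t$, $\omega\mapsto-\omega$.
- **Landau's inequality.** On $[0,\infty)$, Taylor's formula gives $\sup\|\dot p\|^2\le4\sup\|p\|\,\sup\|\ddot p\|$.
- **Uniform bounds.** Our lower bounds are continuous in $\Omega$. After a time shift and an arbitrarily small increase of the limits, it suffices to prove them for solutions with $\|p\|\le\rho$ and $\|\omega\|\le\Omega$ for all $t\ge0$.

### Proof of Lemma 1

Under (4), the errors satisfy

$$m\ddot c=-\tfrac\eta8\big(\mathrm{sat}(c)+\mathrm{sat}(\dot c)\big),\qquad \dot E=E\xi^\times,\qquad\dot\xi=-\xi-q.$$

Apply LaSalle's principle with the functions

$$\tfrac m2\|\dot c\|^2+\tfrac\eta8\sqrt{1+\|c\|^2}\qquad\text{and}\qquad\tfrac12\|\xi\|^2+\mathrm{tr}(I-E).$$

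It shows that $(c,\dot c)=0$ is globally asymptotically stable and that $(E,\xi)=(I,0)$ is locally asymptotically stable. Moreover,

$$\|u-u^\circ\|\le\tfrac34\eta+O(\|E-I\|+\|\xi\|)$$

uniformly in time. So (4) is admissible and gives the claim whenever the initial attitude error is small.

It remains to reach $(R^\circ(0),\omega^\circ(0))$, at which time we start the orbit. Hold $f=f^0$, so that all torques in some ball $\mathcal B(\tau_0)$ are admissible. The torque $-\tau_0J\omega/\|J\omega\|$ stops any rotation in finite time. By reversal, every attitude state can be reached from some state of rest. Any two states of rest are joined by a sufficiently slow rotation. ∎

### Proof of Lemma 2

By scaling, take $m=\Omega=1$. Since $\|\tau\|\le\|J\|(\|\dot\omega\|+\|\omega\|^2)$, it suffices for the torque bound that $\|\dot\omega\|\le1/\varepsilon$.

If $h\le2\Delta(f,g)$, apply the shortest force in $[f,g]$ and spin at unit rate about an axis orthogonal to it. This gives a circle of radius $h$. So assume $h>2\Delta(f,g)$.

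*Step 1: choice of forces.* If an endpoint, say $f$, were the shortest vector, then $f^T(g-f)\ge0$. This would give $\|g\|\ge\|g-f\|$ and $\Delta(f,g)\ge h$. Hence $h$ is an altitude of the triangle $0,f,g$, and its angles $\psi_1,\psi_2$ at $f,g$ are acute. Moreover,

$$\Delta(f,g)=h\big(\tan\tfrac{\psi_1}2+\tan\tfrac{\psi_2}2\big),$$

so $\psi_j<1$. Shorten the segment until each angle is at least $\varepsilon$, and keep the names $\psi_j\in[\varepsilon,1]$.

Identify the plane of the triangle with $\mathbb C$ so that the new endpoints are

$$g_1=h-iL_1,\qquad g_2=h+iL_2,\qquad L_j=h\cot\psi_j\in[h/2,\,h/\varepsilon].$$

With $S=|g_1|+|g_2|$ and $B=L_1+L_2$, we have

$$S-B\le\Delta(f,g)+2h\tan\tfrac\varepsilon2\le\Delta(f,g)+1.1\,\varepsilon h,\qquad S\le\frac{2h}{\sin\varepsilon}\le\frac{2.4\,h}{\varepsilon}. \tag{10}$$

*Step 2: acceleration.* Write the attitude as $e^{i\theta}$, with $\omega=\dot\theta$, and put $v=ie^{-i\theta}\dot p$. Under the force $g_j$,

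$$\dot v=i(g_j-\omega v). \tag{11}$$

Start from rest with the force $g_1$ and $\omega=\omega_0(t):=\min\{t/\varepsilon,1\}$. Then $v=g_1(1-\zeta)$, where

$$\zeta=1-iz,\qquad z(t)=\int_0^te^{-i(\theta(t)-\theta(t'))}dt',\qquad\dot\zeta=-i(1-\omega_0+\omega_0\zeta).$$

On $[0,\varepsilon]$ the body turns by at most $1/2$, so $0\le\mathrm{Re}\,z\le t$. Since $\frac{d}{dt}|\zeta|^2=2(1-\omega_0)\,\mathrm{Re}\,z$, the modulus $|\zeta|$ increases from $1$ to a value $\kappa$ with $\kappa^2\le1+\varepsilon^2/3$.

On the same interval, $|\dot\zeta|\le|\zeta|$ and $\mathrm{Im}\,\zeta\le0$. Hence $\zeta(\varepsilon)=\kappa e^{-i\phi_0}$ with $\phi_0\in[0,\varepsilon]$. Afterwards $\zeta=\kappa e^{-i\phi}$ with $\dot\phi=1$.

*Step 3: braking.* We have $(\kappa^2-1)|L_1-L_2|\le h/3<2\min_jL_j$. Therefore

$$\kappa^2\big||g_1|^2-|g_2|^2\big|=\kappa^2B\,|L_1-L_2|<B^2.$$

As also $\kappa S>B$, there is a triangle with base $[g_1,g_2]$, sides $\kappa|g_1|,\kappa|g_2|$ and acute base angles $\psi_1',\psi_2'$. Place its apex $v^*$ on the side of the base opposite to $0$. With $\phi_j=\psi_j+\psi_j'\in[\varepsilon,\pi]$,

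$$v^*=g_1(1-\kappa e^{-i\phi_1})=g_2(1-\kappa e^{i\phi_2}).$$

The motion of Step 2 thus reaches $v^*$ with $\omega=1$. At that moment, switch to the force $g_2$ and continue with

$$v(t)=g_2\big(1-\overline{\zeta(T-t)}\big),\qquad\omega(t)=\omega_0(T-t),$$

where $T$ is chosen so that this arc starts at $v^*$ with $\phi=\phi_2$. The arc solves (11) and ends with $v=\omega=0$. Appending the time reversal of the whole stroke gives a periodic orbit.

*Step 4: radius.* We have $|\dot p|=|v|$. The two ramps have total length at most $S\varepsilon^2/2$. Since $|1-\kappa e^{i\phi}|\le\kappa-1+2\sin(\phi/2)$, the rest of the stroke has length at most

$$\pi(\kappa-1)S+4\sum_j|g_j|\big(1-\cos\tfrac{\phi_j}2\big).$$

Now use $2\cos(\phi_j/2)\ge\cos\psi_j+\cos\psi_j'$ together with

$$\sum_j|g_j|\cos\psi_j=B,\qquad\sum_j|g_j|\cos\psi_j'=B/\kappa.$$

As $\kappa-1\le\varepsilon^2/6$, the length of the stroke is at most

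$$4(S-B)+(\pi+2)(\kappa-1)S+\tfrac12S\varepsilon^2\le4(S-B)+1.4\,S\varepsilon^2\le4\Delta(f,g)+8\varepsilon h,$$

by (10). Placing the origin halfway along the path gives the stated radius. ∎

### Proof of Lemma 3

Let $x$ have constant coordinates in the frame $(b,\,e_3\times b,\,e_3)$. Then $\dot x=\sigma e_3\times x$, so

$$\frac d{dt}(Rx)=R(\nu\times x),\qquad \nu=\omega+\sigma e_3=w(b+ke_3).$$

Both $f$ and $\nu\times f$ are such vectors, and $f\perp\nu$. Hence $\frac{d^2}{dt^2}(Rf)=-\|\nu\|^2Rf$. Thus $p=-Rf/(m\|\nu\|^2)$ solves (1), and it has the stated norm.

For $j_1=j_2$, add $J\dot\omega=j_1w\sigma\,e_3\times b$ and $\omega\times J\omega=(j_1-j_3)ws\,e_3\times b$. ∎

### Proof of Lemma 4

By Landau's inequality $\dot p$ is bounded, so boundary terms vanish in the averages. Integration by parts gives

$$\langle n^Tf\rangle=m\langle N^T\ddot p\rangle=-m\langle\dot N^T\dot p\rangle,\qquad m\langle\|\dot p\|^2\rangle=-\langle p^TRf\rangle\le\rho\langle\|f\|\rangle.$$

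Since $\|\dot N\|=\|\omega\times n\|$, the Cauchy–Schwarz inequality gives (6). A second integration by parts gives $\langle n^Tf\rangle=m\langle\ddot N^Tp\rangle$, and hence (7). ∎

### Proof of Lemma 5

The case $\Delta(K)=0$ is trivial, so scale to $\Delta(K)=2$. Put $\bar x=\mathbb EX\in K$ and $D=\|\bar x\|$. Then $D\ge1$, because $\Delta(\bar x,\bar x)=2D$. We must show that $\mathbb E\|X\|\le D^2$.

For $f,g\in K$, squaring $\|f-g\|\le\|f\|+\|g\|-2$ gives

$$f^Tg\ge-\|f\|\|g\|+2(\|f\|+\|g\|-1).$$

For $\lambda,\mu\ge0$ with $\lambda+\mu=1$, it follows that

$$\begin{aligned}\|\lambda f+\mu g\|^2&\ge(\lambda\|f\|-\mu\|g\|)^2+4\lambda\mu(\|f\|+\|g\|-1)\\&=(\lambda\|f\|-\mu\|g\|-\lambda+\mu)^2+2(\lambda\|f\|+\mu\|g\|)-1.\end{aligned}\tag{12}$$

Fix a unit vector $n$, and let

$$x_+=\mathbb E[X\,1_{n^TX\ge0}],\qquad x_-=\bar x-x_+.$$

By convexity, $x_+=\lambda f$ and $x_-=\mu g$ for some $f,g\in K$, where $\lambda=\mathbb P(n^TX\ge0)$. So (12) yields

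$$\|x_+\|+\|x_-\|\le M:=\frac{D^2+1}2.$$

The vector $z=x_+-x_-$ therefore satisfies $\|z+\bar x\|+\|z-\bar x\|\le2M$. It lies in the ellipsoid of revolution with foci $\pm\bar x$ and semi-axes $M$ and $M'=\sqrt{M^2-D^2}=(D^2-1)/2$. The support function of this ellipsoid gives

$$\mathbb E|n^TX|=n^Tz\le\sqrt{M'^2+D^2t^2},\qquad t=|n^T\bar x|/D.$$

Now let $n$ be uniform on the unit sphere of $\mathbb R^3$. Then $t$ is uniform on $[0,1]$, and the mean of $|n^Tx|$ is $\|x\|/2$ for every $x$. The integrand below is convex in $t$, so

$$\mathbb E\|X\|\le2\int_0^1\sqrt{M'^2+D^2t^2}\,dt\le M'+M=D^2.\qquad∎$$

### Proof of Proposition 1

Assume $\Delta(K)>0$, so that $\langle f\rangle\in K$ is nonzero. Apply Lemma 5 to $f(t)$ with $t$ uniform on $[0,T]$ and pass to the limit. This gives $\Delta(K)\langle\|f\|\rangle\le2\|\langle f\rangle\|^2$. Inequality (6) with $n$ along $\langle f\rangle$ gives $\|\langle f\rangle\|^2\le m\rho\Omega^2\langle\|f\|\rangle$. Combining the two proves the claim. ∎

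### Proof of Theorem 1

The first claim is Proposition 1 with $K=\mathcal F$.

*Upper bound in (8).* Let $C>2\Delta(\mathcal F_0)$. Move a minimizing pair in $\mathcal F_0$ slightly toward $f^0$. The resulting pair $f,g$ satisfies $2\Delta(f,g)<C$, and $[f,g]\times\{0\}\subset\mathrm{Int}(\mathcal U)$. Fix $\varepsilon\in(0,1]$ with $2\Delta(f,g)+4\varepsilon h\le C$. The torque in Lemma 2 tends to zero with $\Omega$. For all small $\Omega$, that orbit therefore has positive margin and radius $C/(m\Omega^2)$.

*Lower bound in (8).* Let $\Omega_k\to0$ and $m\Omega_k^2r^*(\Omega_k)\to C$. Choose admissible solutions that satisfy $\|\omega\|\le(1+1/k)\Omega_k$ and $m\Omega_k^2\|p\|\le C+o(1)$ for all $t\ge0$. In the time variable $\Omega_kt$, put $P_k=m\Omega_k^2p$ and $w_k=\omega/\Omega_k$. Then

$$P_k''=R_kf_k,\qquad R_k'=R_kw_k^\times,\qquad\tau_k=\Omega_k^2(Jw_k'+w_k\times Jw_k).$$

The functions $P_k,R_k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to $P,R$, while $(f_k,\tau_k,w_k)$ converges weak-$*$ in $L^\infty$ to $(f,\tau,w)$.

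The third equation shows that $\tau_k\to0$ as distributions, so $\tau=0$. Since $\mathcal U$ is closed and convex, $f\in\mathcal F_0$ almost everywhere. The limit satisfies $P''=Rf$, $R'=Rw^\times$, $\|w\|\le1$ and $\|P\|\le C$. Proposition 1 gives $C\ge\Delta(\mathcal F_0)/2$.

*Sharpness of $1/2$.* Take one stuck thruster with input $(e_3,0)$. Add weak working thrusters whose joint input set is a neighborhood of $0$ contained in $\mathcal B(\varepsilon)$. Then [1, Asm. 1] holds and $\Delta(\mathcal F_0)\ge2-4\varepsilon$. A steady spin about $e_1$ gives $m\Omega^2r^*\le1$. Let $\varepsilon\to0$.

*Sharpness of $2$.* To this layout add two working thrusters with maximal inputs $(\pm Le_1,0)$, where $L\ge2$, and take $\varepsilon=1/L$. Then $0<\Delta(\mathcal F_0)\le1/L$. It suffices to show that $m\Omega^2r^*\ge(2-o(1))/L$ as $L\to\infty$, uniformly in $\Omega$.

Scale to $m=\Omega=1$ and consider a solution with $\|p\|\le\rho\le2/L$. Since $\|f\|\le2L$, Landau's inequality gives $\|\dot p\|\le4$. The body-frame vectors $x=R^Tp$ and $v=R^T\dot p$ obey

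$$\dot x=v-\omega\times x,\qquad\dot v=f-\omega\times v.$$

Averaging $\dot v_3$ gives $1-1/L\le\langle|v_1|\rangle+\langle|v_2|\rangle$. Also $|\dot v_i|\le A_i$, with $A_1=L+5$ and $A_2=5$.

On an interval of length $T$ on which $v_i$ keeps its sign, $\int|v_i|\le2\rho+\rho T$. If $v_i$ vanishes at both ends, then also $\int|v_i|\le A_iT^2/4$. On such an interval,

$$\int|v_i|\le\rho T+\min\{2\rho,\ A_iT^2/4\}\le T\big(\rho+\sqrt{A_i\rho/2}\big).$$

Sum over the components of $\{v_i\ne0\}$ in a long time window. The at most two components at its ends add at most $4\rho$. Hence

$$1-1/L\le2\rho+\sqrt{(L+5)\rho/2}+\sqrt{5\rho/2}.$$

With $\rho\le2/L$, this forces $L\rho\ge2-o(1)$. ∎

### Proof of Theorem 2

Write $d=d(\mathcal F)$ and $\Delta=\Delta(\mathcal F)$. If $d=0$, the spacecraft can stay at rest, so assume $d>0$.

The first lower bound is in Theorem 1. For the second, let $n$ point along the shortest force, so that $n^Tf\ge d$ on $\mathcal F$. The triangle inequalities for $J$ give $\|J^{-1}(\omega\times J\omega)\|\le\|\omega\|^2$. Thus $\|\ddot N\|\le\|\omega\|^2+\|\dot\omega\|\le2\Omega^2+\alpha_+$, and (7) applies.

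For the upper bound, take a minimizing pair with $\|f\|\le\|g\|$. We claim that $h=d([f,g])\le2d$. If $f=g$, then $2h=\Delta\le2d$. Otherwise, let $\psi$ be the angle between $f$ and $f-g$. It is positive because $0\notin[f,g]$ and $\|f\|\le\|g\|$. The gradient of $\Delta(\cdot,g)$ at $f$ is

$$a=\frac f{\|f\|}-\frac{f-g}{\|f-g\|}.$$

Optimality gives $a^Tx\ge a^Tf$ for all $x\in\mathcal F$, so $d\ge a^Tf/\|a\|=\|f\|\sin(\psi/2)$. We have $h=\|f\|\sin\psi$ for $\psi<\pi/2$ and $h=\|f\|$ otherwise. In both cases $h\le2d$.

A steady spin about the given principal axis shows that $mr^*\le d/\Omega^2$. If $2\Omega^2\le\alpha_-$, Lemma 2 with $\varepsilon=2\Omega^2/\alpha_-$ also gives $mr^*\le2\Delta/\Omega^2+16d/\alpha_-$. If $2\Omega^2>\alpha_-$, this second bound follows from the first. Finally,

$$\min\left\{\frac{2d}{2\Omega^2},\ \frac{16d}{\alpha_-}\right\}\le\frac{18d}{2\Omega^2+\alpha_-}.\qquad∎$$

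The proof of Theorem 3 needs one property of $G$, which rules out any gain from varying the transverse rate over time.

**Lemma 6.** *There is a $y^*\in(0,\Omega^2)$ such that $\hat G(y)=G(\max\{y,y^*\})$ is concave and $\hat G\ge G$ on $[0,\Omega^2]$.*

*Proof.* By scaling, take $\Omega=1$. Put $Q=G^2$ and $a=y(1-y)$. Then

$$Q'=2(1-\gamma^2)y+\gamma^2+\frac{\alpha\gamma(1-2y)}{\sqrt a},\qquad Q''=2(1-\gamma^2)-\frac{\alpha\gamma}{2a^{3/2}}.$$

We claim that $Q''<0$ wherever $Q'\le0$. For $\gamma\ge1$ this is clear. For $\gamma<1$, the inequalities $Q'\le0$ and $2y-1\le y$ give $\alpha\gamma/\sqrt a>2(1-\gamma^2)$. The claim follows because $2a<1$.

Since $Q'(0+)=+\infty$ and $Q'(1-)=-\infty$, the derivative has exactly one zero $y^*$. The function $Q$ increases up to $y^*$ and is concave and decreasing after it. Hence $\hat G\ge G$, and both $\hat G^2$ and its square root are concave. ∎

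### Proof of Theorem 3

*Lower bound.* Take $n=e_3$, $y=\omega_1^2+\omega_2^2$ and $D=\langle f_3\rangle\ge d$. By Asm. 2, $\|f\|\le f_3\sqrt{1+\ell^2}$. So (6) gives

$$D\le m\rho\,\langle y\rangle\sqrt{1+\ell^2}. \tag{13}$$

Inserting Euler's equations into $R^T\ddot N=\dot\omega\times e_3+\omega\times(\omega\times e_3)$ gives

$$R^T\ddot N=\left(\frac{j_3+j_2-j_1}{j_2}\,\omega_1\omega_3+\frac{\tau_2}{j_2},\ \ \frac{j_3+j_1-j_2}{j_1}\,\omega_2\omega_3-\frac{\tau_1}{j_1},\ \ -y\right).$$

Both inertia coefficients lie in $[0,\gamma]$, and $\omega_3^2\le\Omega^2-y$. Hence $\|\ddot N\|\le G(y)$. By (7), Lemma 6 and Jensen's inequality,

$$D\le m\rho\,\hat G(\langle y\rangle). \tag{14}$$

With $\bar y=\max\{\langle y\rangle,y^*\}$, (13) and (14) yield

$$d\le m\rho\min\left\{\bar y\sqrt{1+\ell^2},\ G(\bar y)\right\}\le m\rho\,\Gamma.$$

*Attainment.* Now $j_1=j_2$, so $\gamma=j_3/j_1$. Let $y>0$ attain the maximum in (9), and apply Lemma 3 with

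$$w=\sqrt y,\qquad k=\min\left\{\ell,\ \frac{\alpha+\gamma\sqrt{y(\Omega^2-y)}}{y}\right\},\qquad s=\min\left\{\sqrt{\Omega^2-y},\ \frac{kw}{\gamma}\right\}.$$

Then $w^2+s^2\le\Omega^2$, $k\le\ell$ and $0\le kw^2-\gamma ws\le\alpha$. So the input lies in $\mathcal W$. Since $y\sqrt{1+k^2}=\Gamma$, the radius is $d/(m\Gamma)$. Taking $y=\Omega^2$ in (9) shows that $\Gamma>\Omega^2$. As $d(\mathcal F_0)=d$, this gives $r^*<r_{\rm spin}$.

*Margin.* Under Asm. 1, the set $(1-\lambda)\mathcal W+\lambda(f^0,0)$ is a compact subset of $\mathrm{Int}(\mathcal U)$ for $\lambda\in(0,1)$. For small $\lambda$ it contains a set of the form $\mathcal W$ whose parameters tend to $(d,\ell,\alpha)$ as $\lambda\to0$. Apply the construction to that set and use the continuity of $\Gamma$. ∎

### Proof of Corollary 1

As $\Omega\to\infty$,

$$\frac{\Gamma}{\Omega^2}\to\max_{0\le y\le1}\min\left\{y\sqrt{1+\ell^2},\ \sqrt{y^2+\gamma^2y(1-y)}\right\}.$$

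For $\gamma\le\sqrt2$, the second entry has maximum $1$, at $y=1$. Otherwise its maximum is $\gamma^2/(2\sqrt{\gamma^2-1})$, at $y=\gamma^2/(2\gamma^2-2)$. This value increases with $\gamma$ and equals $2/\sqrt3$ at $\gamma=2$. In both cases, the first entry is at least the second at the maximizer if $\ell^2\ge\gamma^2-2$. The claims now follow from Theorem 3. ∎
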